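\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\epsilon}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\co}{conv}
\DeclareMathOperator{\Conv}{Conv}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\err}{err}

\begin{document}

\title{The optimal rate of approximation to the space of convex bodies
by Minkowski convex spaces of polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how well the space of convex bodies in $\R^d$ can be approximated
by a space of polytopes that is convex with respect to Minkowski addition.
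If the polytopes have at most $N$ vertices, or at most $N$ faces of any other
given dimension, then the optimal Hausdorff error has the exact order
$N^{-1/(d-1)^2}$.
For the upper bound we construct one set of $O(\eps^{-(d-1)})$ directions such that
every convex body in the unit ball lies within distance $\eps$ of a polytope
whose edges have only these directions.
The lower bound is a quantitative form of the obstruction of Chon\'e and Le Meur
that is valid for arbitrary meshes.
As a consequence, convex piecewise affine functions on the best possible mesh with
$N$ cells in $\R^m$ approximate Lipschitz convex functions at the exact rate
$N^{-1/m^2}$.
We also prove that for $d\ge3$ no Minkowski additive map from convex bodies to
polytopes is close to the identity.
\end{abstract}

\section{Introduction}

The space of convex bodies is itself convex with respect to Minkowski addition,
and many optimization problems in this space owe their tractability to this fact.
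Widths and support values are linear functionals, the diameter is convex,
and the $d$-th root of the volume is concave.
One would like a discretization to retain this structure.

\medskip

Galerkin spaces of polytopes with prescribed facet normals and with prescribed
vertex normals were developed by Rieger in \cite{Rieger:H} and \cite{Rieger:V}.
With $N$ well-distributed normals they approximate all bodies in the unit ball of
$\R^d$ with error $O(N^{-1/(d-1)})$, and they are parameterized by polyhedral cones.
However, addition of parameters does not in general correspond to addition of bodies.
Examples in \cite[Sections 3 and 6]{Rieger:V} show that the spaces with prescribed
vertex normals are not Minkowski convex and that their projectors are not additive.
This raises the question whether better spaces and projectors exist.

The same question has a well-known counterpart in the finite element method.
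The convex piecewise affine functions on a fixed mesh form a convex cone
described by local inequalities.
Chon\'e and Le Meur \cite{Chone} discovered that on a wide class of meshes these
cones fail to approximate all convex functions, however small the mesh size is.
Le Meur \cite{LeMeur} traced this to a lack of richness of the refinement,
and M\'erigot and Oudet \cite[Section 1]{Merigot} considered it likely
that every fixed sequence of meshes fails.
Later methods avoid the problem by admitting nonconvex approximants
\cite{Aguilera,Carlier,Merigot}, by adapting the discretization to the solution
\cite{Mirebeau}, or by using elements of higher order \cite{Bartels,Wachsmuth}.

In polytope theory, the cones in question are the deformation cones or closed type
cones of \cite{McMullen}, see \cite{Padrol} for an overview.
Rounding to a fine lattice shows that they can reach the error
$O(N^{-1/(d(d-1))})$ with $N$ vertices (Example \ref{ex:rounding}).
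We are not aware of a better upper bound in the literature, nor of a quantitative
form of the obstruction from \cite{Chone} that covers all meshes.
For comparison, a single body can be approximated with error $O(N^{-2/(d-1)})$
by a polytope with $N$ faces in total \cite{Arya}.

\medskip

In this paper we settle the question in every dimension.
Our main result, Theorem \ref{thm:main}, states that the smallest error with which a
Minkowski convex space of polytopes with at most $N$ vertices approximates
all bodies in the unit ball has the exact order
\[N^{-1/(d-1)^2}.\]
The same holds when facets or faces of any other dimension are counted.
In $\R^3$, accuracy $\eps$ therefore costs of the order of $\eps^{-4}$ vertices,
whereas the spaces from \cite{Rieger:V} need only $\eps^{-2}$.
In particular, for $d\ge3$ every family of polytope spaces that converges as fast as
those in \cite{Rieger:H,Rieger:V} must give up Minkowski convexity.
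In the finite element setting, the optimal rate over all meshes in $\R^m$ is
$N^{-1/m^2}$.
We impose no shape regularity on the meshes, and we make no attempt to optimize
constants that depend on the dimension.

Section \ref{sec:background} fixes the notation and introduces spaces of polytopes with
prescribed edge directions.
In Section \ref{sec:cone} we parameterize them by linear sections of the cones
from \cite{Rieger:V}.
In Section \ref{sec:lattices} we assign a lattice to every symmetric convex body,
and in Section \ref{sec:approximation} we use these lattices to show that
$O(\eps^{-(d-1)})$ prescribed edge directions suffice for accuracy $\eps$.
Section \ref{sec:mesh} contains the obstruction for arbitrary meshes,
and Section \ref{sec:rate} combines both results.
In Section \ref{sec:projectors} we show that for $d\ge3$ additive projectors onto
polytopes cannot converge, regardless of the number of vertices.
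Section \ref{sec:optimization} records the consequence for convex optimization.

\section{Background and definitions}
\label{sec:background}

Let $d\ge2$, let $B$ be the closed Euclidean unit ball, and let $\mc{K}^d$ consist of
the nonempty compact convex subsets of $\R^d$, with Hausdorff distance $\dist_H$.
We write $\sigma(K,u):=\max_{x\in K}u^Tx$ and $\|K\|:=\max_{x\in K}\|x\|$.
The normal cone of $K$ at $x$ is $\mc{N}_K(x)$, the polar of $K$ is $K^\circ$,
and $|S|$ is the Lebesgue measure of a set $S$.
Unless stated otherwise, the positive constants $c,C,c_1,\ldots$ and the constants
implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on the dimension.

A nonempty collection $\mc{P}\subset\mc{K}^d$ is \emph{Minkowski convex} if
$(1-\lambda)P+\lambda P'\in\mc{P}$ for all $P,P'\in\mc{P}$ and $\lambda\in[0,1]$.
Its approximation error is
\[\err(\mc{P}):=\sup_{K\in\mc{K}^d,\ \|K\|\le1}\ \inf_{P\in\mc{P}}\dist_H(K,P).\]

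\subsection{Prescribed vertex normals}

For distinct unit vectors $\bm{a}=(a_1,\ldots,a_N)$, the paper \cite{Rieger:V} studies
the polytopes $\co\{\bm{x}\}:=\co\{x_1,\ldots,x_N\}$ with $\bm{x}$ in the cone
\[\mc{C}^\flat_{\bm{a}}:=\{\bm{x}\in\R^{d\times N}:
a_i^Tx_j\le a_i^Tx_i\ \text{for all}\ i\neq j\}.\]
By \cite[Section 4]{Rieger:V}, the interior of this cone is given by the strict
inequalities, and for interior points the $x_i$ are distinct vertices of $\co\{\bm{x}\}$.

\subsection{Prescribed edge directions}

Let $W$ be a nonempty finite set of lines through the origin.
We define
\[\mc{P}_W:=\{P\subset\R^d\ \text{polytope}:
\text{every edge of $P$ is parallel to a line in $W$}\}.\]
The function $\sigma(P,\cdot)$ fails to be differentiable precisely on the normal
cones of the edges of $P$.
Hence $P\in\mc{P}_W$ if and only if $\sigma(P,\cdot)$ is linear on every chamber of the
arrangement $\{w^\perp:w\in W\}$.
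This arrangement is the normal fan of the zonotope $Z_W:=\sum_{w\in W}(w\cap B)$,
and it has $O((\#W)^{d-1})$ cones.
We obtain the following standard fact, compare \cite[Section 2.1]{Onn}.

\begin{lemma}\label{lem:faces}
The space $\mc{P}_W$ is closed under Minkowski addition and nonnegative scaling,
and each of its elements has at most $C(\#W)^{d-1}$ faces.
\end{lemma}

For facet or vertex normals, a small covering radius guarantees a small error.
For edge directions it does not.

\begin{example}
Let $d\ge3$, and assume that no three lines of $W$ lie in a plane.
Then all two-dimensional faces of $P\in\mc{P}_W$ are parallelograms, so $P$ is a
zonotope, see \cite[Section 7.3]{Ziegler}.
Since zonotopes are centrally symmetric, we have $\err(\mc{P}_W)\ge c$,
however dense $W$ is.
\end{example}

Lattices provide the linear dependencies that are missing in this example.

\begin{example}\label{ex:rounding}
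For $\|K\|\le1$ and $\eps\le1$, the convex hull of
$\eps\Z^d\cap(K+\sqrt d\,\eps B)$ is $\sqrt d\,\eps$-close to $K$.
Its edges are parallel to integer vectors of length $O(1/\eps)$,
which span $O(\eps^{-d})$ lines.
By Lemma \ref{lem:faces}, this gives Minkowski convex spaces with at most $N$ vertices
per polytope and error $O(N^{-1/(d(d-1))})$.
\end{example}

\section{The cone $\mc{C}_W$}
\label{sec:cone}

Let $\bm{z}=(z_1,\ldots,z_N)$ be the vertices of $Z_W$, choose unit vectors
$a_i\in\interior\mc{N}_{Z_W}(z_i)$, and define
\[\mc{C}_W:=\{\bm{x}\in\R^{d\times N}:x_i-x_j\in\R_+(z_i-z_j)\
\text{for all edges $[z_i,z_j]$ of $Z_W$}\}.\]
This is the classical vertex description of a deformation cone, see \cite{Padrol}.
We record how it fits into the framework of \cite{Rieger:V}.

\begin{proposition}\label{prop:cone}
The map $\co:\mc{C}_W\to\mc{P}_W$ is bijective, additive and positively homogeneous.
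The cone $\mc{C}_W$ is the intersection of $\mc{C}^\flat_{\bm{a}}$ with a linear subspace,
and $\bm{x}+t\bm{z}\in\mc{C}_W\cap\interior\mc{C}^\flat_{\bm{a}}$ for all
$\bm{x}\in\mc{C}_W$ and $t>0$.
\end{proposition}

\begin{proof}
Let $\bm{x}\in\mc{C}_W$ and $u\in\interior\mc{N}_{Z_W}(z_i)$.
Every $z_j$ is joined to $z_i$ by an edge path along which $z\mapsto u^Tz$ increases,
so $u^Tx_j\le u^Tx_i$.
Thus $\bm{x}\in\mc{C}^\flat_{\bm{a}}$, and $\sigma(\co\{\bm{x}\},u)=u^Tx_i$ on
$\mc{N}_{Z_W}(z_i)$.
This identity shows that $\co$ maps $\mc{C}_W$ into $\mc{P}_W$ and is injective,
additive and positively homogeneous.
Given $P\in\mc{P}_W$, let $x_i$ be the gradient of $\sigma(P,\cdot)$ on
$\interior\mc{N}_{Z_W}(z_i)$.
Continuity and convexity across the walls give $\bm{x}\in\mc{C}_W$, and
$P=\co\{\bm{x}\}$.

If $\bm{x}\in\mc{C}^\flat_{\bm{a}}$ and $x_i-x_j=\lambda(z_i-z_j)$ with $i\ne j$, then
multiplication by $a_i^T$ gives $\lambda\ge0$.
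Hence $\mc{C}_W$ is a linear section of $\mc{C}^\flat_{\bm{a}}$.
The last claim holds because $\bm{z}\in\mc{C}_W\cap\interior\mc{C}^\flat_{\bm{a}}$.
\end{proof}

\section{Lattices adapted to symmetric bodies}
\label{sec:lattices}

To improve on Example \ref{ex:rounding}, we will round each part of the boundary of a
body to a lattice that is as coarse as the local geometry allows.
Lattices used in neighboring parts must be commensurable, because edges run between them.
We achieve this by treating each gap between successive minima with its own prime.

\medskip

Let $\mc{S}$ be the set of all $E\in\mc{K}^d$ with $E=-E$ and nonempty interior.
For $E\in\mc{S}$ let $r(E)$ and $R(E)$ be the inradius and the circumradius, and set
\[\chi(E):=R(E)^d/|E|,\qquad\kappa(E):=R(E)/r(E).\]
Both quantities are invariant under scaling.
The successive minimum $\lambda_i=\lambda_i(E)$ is the least $\lambda$ such that
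$\lambda E$ contains $i$ linearly independent points of $\Z^d$.
We use Minkowski's second theorem and Mahler's transference theorem
\cite[Chapter VIII]{Cassels} in the form
\begin{equation}\label{eq:gon}
\lambda_1\cdots\lambda_d\,|E|\asymp1,\qquad
\min_{z\in\Z^d\setminus\{0\}}\sigma(E,z)\lesssim1/\lambda_d.
\end{equation}

Let $p_1,\ldots,p_d$ be the first $d$ primes.
For each $E\in\mc{S}$ we fix linearly independent vectors $v_i\in\Z^d\cap\lambda_iE$ and put
$G_i:=\Z^d\cap\operatorname{span}\{v_1,\ldots,v_i\}$ and $G_0:=\{0\}$.
For $i<d$ let $q_i\ge1$ be the largest power of $p_i$ that does not exceed
$\lambda_{i+1}/\lambda_i$.
Let $q_d$ be the largest number $p_d^n$, $n\in\Z$, that does not exceed $1/(3d\lambda_d)$.

Since $G_i$ is a direct summand of $\Z^d$, the $i\times i$ minors of a basis matrix of $G_i$
have greatest common divisor one.
For $i<d$ let $I_i\subset\{1,\ldots,d\}$ be the lexicographically first set of $i$
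coordinates whose minor is not divisible by $p_i$.
This set depends only on $G_i$, and the reduction map $G_i\to(\Z/q_i\Z)^{I_i}$ is surjective.
We define
\[\Gamma(E):=\{w\in\Z^d:q_i\ \text{divides}\ w_j\ \text{for all}\ i<d\ \text{and}\ j\in I_i\},
\quad\Lambda(E):=q_d\Gamma(E).\]

The lattice $\Lambda(E)$ is fine enough to resolve $E$.

\begin{lemma}\label{lem:cover}
For every $E\in\mc{S}$ we have $\Lambda(E)+\frac13E=\R^d$.
\end{lemma}

\begin{proof}
Fix $k\in\{1,\ldots,d\}$.
The image of $G_{k-1}$ under the reduction map $\Z^d\to\prod_{i<k}(\Z/q_i\Z)^{I_i}$
projects onto every factor.
The orders of the factors are pairwise coprime, so the image is the whole product.
Choose $y_k\in G_{k-1}$ such that $v_k+y_k$ is mapped to zero.
With $t_k:=q_k\cdots q_d$ we obtain
\[b_k:=t_k(v_k+y_k)\in\Lambda(E)\quad\text{and}\quad t_k\le1/(3d\lambda_k).\]
By subtracting integer multiples of $b_d,\ldots,b_1$ in this order, we can move any point of
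$\R^d$ to a point $\sum_ks_kt_kv_k$ with $|s_k|\le1$.
As $t_kv_k\in\frac1{3d}E$, this point lies in $\frac13E$.
\end{proof}

Comparable bodies have commensurable lattices.

\begin{lemma}\label{lem:commensurable}
For every $H\ge1$ there is a positive integer $A=A(d,H)$ such that all $E,E'\in\mc{S}$ with
$H^{-1}E\subset E'\subset HE$ satisfy $A\Lambda(E')\subset\Lambda(E)$.
\end{lemma}

\begin{proof}
We write $\lambda_i'$, $q_i'$ and so on for the data of $E'$.
Since $\lambda_i'/\lambda_i\in[1/H,H]$, each $q_i'/q_i$ is a power of $p_i$ whose exponent is
bounded in terms of $d$ and $H$.
Let $i<d$.
If $\lambda_{i+1}>H^2\lambda_i$, then
$v_1',\ldots,v_i'\in\Z^d\cap H^2\lambda_iE\subset G_i$, so $G_i'=G_i$ and $I_i'=I_i$.
Otherwise we have $q_i,q_i'\in[1,H^4]$.
Now
\[\Lambda(E)=D_1\Z\times\cdots\times D_d\Z\quad\text{with}\quad
D_j=q_d\prod_{i<d:\,j\in I_i}q_i.\]
In either case the exponent of $p_i$ in $D_j'/D_j$ is bounded in modulus by an integer
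$n(d,H)$, and the same holds for $p_d$.
We take $A:=(p_1\cdots p_d)^{n(d,H)}$.
\end{proof}

The short vectors of all these lattices together span only few lines.
For $T\ge1$ and $X,Y>0$ let $W(T,X,Y)$ be the set of all lines spanned by a nonzero vector in
$\Lambda(E)\cap TE$ for some $E\in\mc{S}$ with $\chi(E)\le X$ and $\kappa(E)\le Y$.

\begin{proposition}\label{prop:count}
We have $\#W(T,X,Y)\lesssim T^d(XY^{d-1})^{1/2}$.
\end{proposition}

\begin{proof}
For an admissible $E$ put $F:=E/q_d$, $\Gamma:=\Gamma(E)$ and $\Delta:=\det\Gamma$.
It suffices to count the vectors in the sets $\Gamma\cap TF$.
By \eqref{eq:gon} we have
\[\Delta=\prod_{i<d}q_i^i\asymp\frac{\lambda_d^d}{\lambda_1\cdots\lambda_d}\asymp|F|.\]
By Lemma \ref{lem:cover}, the body $F$ contains a measurable fundamental domain of $\Gamma$.
Therefore
\begin{equation}\label{eq:points}
\#(\Gamma\cap TD)\le(T+1)^d|D|/\Delta\quad\text{for all}\ D\in\mc{S}\ \text{with}\ F\subset D.
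\end{equation}
Let $R$ be the least number $2^n$, $n\in\Z$, with $F\subset RB$.
Then $R^d/\Delta\lesssim X$.
We group the bodies $E$ according to the pair $(\Gamma,R)$ and estimate in two ways the
cardinality $n(\Gamma,R)$ of the union of the sets $\Gamma\cap TF$ over one group.

First, \eqref{eq:points} with $D=RB$ gives $n(\Gamma,R)\lesssim T^dR^d/\Delta$.

Second, by \eqref{eq:gon} every $F$ admits $z\in\Z^d\setminus\{0\}$ with $\sigma(F,z)\le C_0$.
Then $\|z\|\le C_0/r(F)\le2C_0Y/R$, and $F$ is contained in
$D_z:=\{w\in RB:|z^Tw|\le C_0\}$, where $|D_z|\lesssim R^{d-1}/\|z\|$.
Applying \eqref{eq:points} once to each $D_z$ that occurs, we find
\[n(\Gamma,R)\lesssim\frac{T^dR^{d-1}}{\Delta}
\sum_{z\in\Z^d,\ 0<\|z\|\le2C_0Y/R}\frac1{\|z\|}\lesssim\frac{T^dY^{d-1}}{\Delta}.\]

The geometric mean of the two bounds is $T^d(R^d/\Delta)^{1/2}(Y^{d-1}/\Delta)^{1/2}$.
For fixed $\Gamma$, the sum over $R$ is a geometric series, so
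\[\sum_Rn(\Gamma,R)\lesssim T^d(XY^{d-1})^{1/2}\Delta^{-1/2}.\]
Finally, $\Gamma=n_1\Z\times\cdots\times n_d\Z$ for positive integers $n_j$ with prime factors
among $p_1,\ldots,p_{d-1}$.
Hence $\sum_\Gamma\Delta^{-1/2}\le\prod_{i<d}(1-p_i^{-1/2})^{-d}\lesssim1$.
\end{proof}

\section{Approximation and Galerkin sequences}
\label{sec:approximation}

We measure the local geometry of a body by its Macbeath regions, which were applied to
lattice polytopes in \cite{Barany}.
To keep the edges of the approximating polytope local without losing a logarithmic factor,
we let the depth of a region depend on its volume.
This is a continuous variant of the layers of variable thickness in \cite{Arya}.
The function $\varphi$ below is known from the universal barrier \cite{Nesterov} and from
Santal\'o regions \cite{Meyer}.

\medskip

Fix $\eps\in(0,1]$ and $K\in\mc{K}^d$ with $\|K\|\le1$, and put $\hat K:=K+2\eps B$.
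For $x\in\interior\hat K$ and $a\in S^{d-1}$ let $s_a(x):=\sigma(\hat K,a)-a^Tx>0$, and define
\[\delta(x):=\min_as_a(x),\quad
\varphi(x):=\int_{S^{d-1}}s_a(x)^{-d}\,da,\quad
\|w\|_x:=\max_a\frac{|a^Tw|}{s_a(x)}.\]
The unit ball of $\|\cdot\|_x$ is the centered Macbeath region
$M_x:=(\hat K-x)\cap(x-\hat K)$.
It satisfies $r(M_x)=\delta(x)$ and $R(M_x)\le3$.

\begin{lemma}\label{lem:polar}
For all $x\in\interior\hat K$ and $w\in\R^d$ we have $\varphi(x)|M_x|\asymp1$ and
\[J:=\int_{S^{d-1}}(a^Tw)^2s_a(x)^{-d-2}\,da\gtrsim\varphi(x)\|w\|_x^2.\]
\end{lemma}

\begin{proof}
The body $Q:=(\hat K-x)^\circ$ has the radial function $a\mapsto1/s_a(x)$.
Hence $\varphi(x)=d|Q|$ and $J=(d+2)\int_Q(y^Tw)^2\,dy$.
Since $Q\subset M_x^\circ=\co(Q\cup-Q)\subset Q-Q$, John's ellipsoid theorem gives
$|Q|\asymp|M_x^\circ|\asymp1/|M_x|$.
Choose $y_0\in Q$ with $|y_0^Tw|=\max_{y\in Q}|y^Tw|=\|w\|_x$.
On the subset $\frac34y_0+\frac14Q$ of $Q$ we have $|y^Tw|\ge\frac12\|w\|_x$,
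which proves the estimate for $J$.
\end{proof}

We now set
\[v:=\frac1{\eps^{d-1}\varphi},\qquad u:=v^{1/(2d)},\qquad\mu:=\frac u{1+u}\]
and consider
\[L:=\{x\in\interior\hat K:\delta(x)(1+u(x))\ge\eps\}.\]
As $u$ is bounded, $L$ is a compact subset of $\interior\hat K$.
It contains $K+\eps B$, and on $\partial L$ the defining inequality is an equality.

We call $x,y\in\interior\hat K$ \emph{neighbors} if $s_a(y)/s_a(x)\in[\frac12,2]$ for all $a$.
In this case the norms $\|\cdot\|_x$ and $\|\cdot\|_y$ differ by a factor of at most two,
and so do $\mu(x)$ and $\mu(y)$.
If $t:=\|y-x\|_x\le\frac12$, then
\begin{equation}\label{eq:slack}
(1-t)s_a(x)\le s_a(y)\le(1+t)s_a(x)\quad\text{for all}\ a,
\end{equation}
so $y\in\interior\hat K$, and $x$ and $y$ are neighbors.

\medskip

The set $L$ is uniformly convex with respect to the local norms.

\begin{lemma}\label{lem:uniform}
The set $L$ is convex, and there is $c_1\in(0,1)$ such that the bodies $E_x:=c_1\mu(x)M_x$
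have the following property.
If $x,y\in L$ and $\|y-x\|_x\ge\frac12$, then $z+E_x\subset L$ for some $z\in[x,y]$.
\end{lemma}

\begin{proof}
With $J$ from Lemma \ref{lem:polar} we have $\partial_w^2\varphi=d(d+1)J$, and the
Cauchy--Schwarz inequality gives $(\partial_w\varphi)^2\le d^2\varphi J$.
Thus
\[\partial_w^2u=\frac u{2d}\Big(\big(1+\tfrac1{2d}\big)\frac{(\partial_w\varphi)^2}{\varphi^2}
-\frac{\partial_w^2\varphi}{\varphi}\Big)\le-\frac{uJ}{4\varphi},\]
and by Lemma \ref{lem:polar},
\begin{equation}\label{eq:concave}
\partial_w^2\log(1+u)(x)\le\frac{\partial_w^2u(x)}{1+u(x)}\le-c\mu(x)\|w\|_x^2.
\end{equation}
Since $\delta$ is concave, so is $G:=\log\delta+\log(1+u)$, and $L=\{G\ge\log\eps\}$ is convex.
By \eqref{eq:slack}, all $z\in\interior\hat K$ and $h$ with $\|h\|_z\le\frac12$ satisfy
\begin{equation}\label{eq:lipschitz}
G(z+h)\ge G(z)+\tfrac32\log(1-\|h\|_z)\ge G(z)-3\|h\|_z.
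\end{equation}

Given $x$ and $y$, put $w:=(y-x)/(2\|y-x\|_x)$ and $z:=x+w/2$.
The segment $[x,x+w]$ lies in $[x,y]\subset L$ and consists of neighbors of $x$.
Hence \eqref{eq:concave} and the concavity of $\log\delta$ yield
\[G(z)\ge\tfrac12(G(x)+G(x+w))+c_2\mu(x)\ge\log\eps+c_2\mu(x).\]
Every $h\in E_x$ satisfies $\|h\|_z\le2c_1\mu(x)$.
With $c_1:=\min\{1/4,c_2/6\}$, estimate \eqref{eq:lipschitz} gives $z+h\in L$.
\end{proof}

We obtain the approximating polytope by rounding each $x\in L$ to the lattice $\Lambda(E_x)$.
Let
\[S:=\bigcup_{x\in L}\Lambda(E_x)\cap(x+\tfrac13E_x)\quad\text{and}\quad P:=\co S.\]

\begin{lemma}\label{lem:edges}
The set $P$ is a polytope with $K\subset P\subset\hat K$.
Each of its edges is parallel to a nonzero vector in $\Lambda(E_y)\cap(C/\mu(y))E_y$
for some $y\in\partial L$.
\end{lemma}

\begin{proof}
We have $S\subset\hat K$ because $x+M_x\subset\hat K$.
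Since $L$ is compact, all $E_x$ with $x\in L$ are comparable with $B$ up to a factor that
depends on $K$ and $\eps$.
By Lemma \ref{lem:commensurable}, the set $S$ lies in a single lattice, so it is finite.

Let $a\in S^{d-1}$, and choose $y\in\partial L$ with $a^Ty=\sigma(L,a)$.
By Lemma \ref{lem:cover} the set $S$ meets $y+\frac13E_y$, so
\begin{equation}\label{eq:support}
\sigma(P,a)\ge a^Ty-\tfrac13\sigma(E_y,a).
\end{equation}
Here $a^Ty\ge\sigma(K,a)+\eps$ and $\sigma(E_y,a)\le s_a(y)\le\eps$.
Since $a$ is arbitrary, this proves $K\subset P$.

Now let $p\in S$ with $a^Tp=\sigma(P,a)$, and choose $x\in L$ with
$p\in\Lambda(E_x)\cap(x+\frac13E_x)$.
From \eqref{eq:support} we get
\begin{equation}\label{eq:deficit}
a^T(y-x)\le\tfrac13\big(\sigma(E_x,a)+\sigma(E_y,a)\big).
\end{equation}
Suppose that both $\|y-x\|_x\ge\frac12$ and $\|y-x\|_y\ge\frac12$.
Lemma \ref{lem:uniform} provides $z,z'\in[x,y]$ with $z+E_x\subset L$ and $z'+E_y\subset L$.
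As $a^Tz\ge a^Tx$ and $a^Tz'\ge a^Tx$, it follows that
$a^T(y-x)\ge\max\{\sigma(E_x,a),\sigma(E_y,a)\}$, which contradicts \eqref{eq:deficit}.
Hence $x$ and $y$ are neighbors, and $\|y-x\|_y\le1$.
This implies $p\in y+2M_y$ and $\frac14E_y\subset E_x\subset4E_y$.
With $A=A(d,4)$ from Lemma \ref{lem:commensurable} we have $Ap\in\Lambda(E_y)$.

If $[p,p']$ is the edge of $P$ exposed by $a$, then this argument applies to $p$ and $p'$
with the same $y$, so $A(p-p')\in\Lambda(E_y)\cap4AM_y$.
\end{proof}

It remains to collect the directions that can occur as $K$ varies.

\begin{theorem}\label{thm:directions}
For every $\eps\in(0,1]$ there is a set $W_\eps$ of at most $C\eps^{-(d-1)}$ lines such that
for every $K\in\mc{K}^d$ there exists $P\in\mc{P}_{W_\eps}$ with
\[K\subset P\subset K+2\eps\|K\|B.\]
The spaces are nested, i.e.\ $\mc{P}_{W_\eps}\subset\mc{P}_{W_{\eps'}}$ for $\eps'\le\eps$.
\end{theorem}

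\begin{proof}
With a sufficiently large constant $C_1$ define
\[(T_j,X_j,Y_j):=\begin{cases}
C_1\big(1,\ 2^{-j}\eps^{-(d-1)},\ 2^{j/(2d)}/\eps\big),&j\ge0,\\
C_1\big(2^{-j/(2d)},\ (2^j/\eps)^{d-1},\ 2^j/\eps\big),&j<0,
\end{cases}\]
and let $W_\eps:=\bigcup_{j\in\Z}W(T_j,X_j,Y_j)$.
These sets grow as $\eps$ decreases, and Proposition \ref{prop:count} gives
\[\#W_\eps\lesssim\eps^{-(d-1)}\Big(\sum_{j\ge0}2^{-j/4}+\sum_{j<0}2^{j/2}\Big)
\lesssim\eps^{-(d-1)}.\]

By scaling we may assume $\|K\|=1$, the case $K=\{0\}$ being trivial.
Let $y\in\partial L$ and $2^j\le v(y)<2^{j+1}$.
In view of Lemma \ref{lem:edges} and the scale invariance of $\chi$ and $\kappa$, it suffices
to verify
\[C/\mu(y)\le T_j,\qquad\chi(M_y)\le X_j,\qquad\kappa(M_y)\le Y_j.\]
We know that $|M_y|\asymp2^j\eps^{d-1}$ and $r(M_y)=\eps/(1+u(y))$.

If $j\ge0$, then $\mu(y)\ge\frac12$ and $r(M_y)\gtrsim2^{-j/(2d)}\eps$, and the three
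inequalities follow from $R(M_y)\le3$.

If $j<0$, then $\mu(y)\gtrsim2^{j/(2d)}$ and $r(M_y)\ge\eps/2$.
Every $E\in\mc{S}$ satisfies $|E|\gtrsim R(E)r(E)^{d-1}$.
Hence $R(M_y)\lesssim2^j$, which gives $\kappa(M_y)\lesssim2^j/\eps$ and
$\chi(M_y)\lesssim(2^j/\eps)^{d-1}$.
\end{proof}

\section{Convex functions on a fixed mesh}
\label{sec:mesh}

Let $m\ge1$, $\Omega:=[-4,4]^m$ and $Q:=[-1,1]^m$.
A \emph{mesh} $\mc{T}$ is a finite collection of convex polytopes, called cells, with
nonempty and pairwise disjoint interiors and with union $\Omega$.
Let $\Conv(\mc{T})$ be the cone of convex functions on $\Omega$ that are affine on every cell.
Such a function is the maximum of its affine pieces, and we extend it to $\R^m$ in this way.

For $m\ge2$ we write $x=(t,y)\in\R^{m-1}\times\R$ and $I:=[-2,2]^{m-1}$.
Lipschitz constants on $I$ refer to the maximum norm.
We need the following truncation result, which is contained in
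\cite[Proposition A.1]{Friesecke}.

\begin{lemma}\label{lem:truncation}
For every $g\in W^{1,2}(\interior I)$ and $\lambda>0$ there is a $\lambda$-Lipschitz function
$\phi:I\to\R$ with $|\{\phi\neq g\}|\lesssim\lambda^{-2}\int_I\|\nabla g\|^2$.
\end{lemma}

A convex piecewise affine approximation to $|y|$ has a crease near $\{y=0\}$.
The next lemma says that not only its position, but also its slope is mostly accurate
to order $\eps$.

\begin{lemma}\label{lem:crease}
Let $m\ge2$, $\eps\in(0,\frac14]$ and $\lambda>0$.
Let $f$ be a maximum of finitely many affine functions with
$\big|f(t,y)-|y|\big|\le\eps$ on $[-3,3]^{m-1}\times[-1,1]$.
Then there are $s\in\R$, a $\lambda$-Lipschitz function $\phi:I\to[-4\eps,4\eps]$ and a set
$\Xi\subset I$ with $|\Xi|\lesssim\eps^2/\lambda^2$ such that for $t\in I\setminus\Xi$ the
slopes of $f(t,\cdot)$ are less than $s$ on $(-\infty,\phi(t))$ and greater than $s$ on
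$(\phi(t),\infty)$.
\end{lemma}

\begin{proof}
Write $f=\max_i\ell_i$ with affine $\ell_i$ and $\beta_i:=\partial_y\ell_i$.
Let $s\in(-\frac12,\frac12)$ differ from all $\beta_i$.
For $t\in I$, the convex function $y\mapsto f(t,y)-sy$ has no constant piece, is at most $\eps$
at $0$ and exceeds $\eps$ at $\pm4\eps$.
It thus has a unique minimizer $g_s(t)\in(-4\eps,4\eps)$.
If $y_{ik}(t)$ denotes the solution of $\ell_i(t,y)=\ell_k(t,y)$, then
$g_s=\min_{\beta_i>s}\max_{\beta_k<s}y_{ik}$, so $g_s$ is continuous and piecewise affine.

Fix $j$ and all coordinates of $t$ except $t_j$, and regard $f$ as a function of
$(t_j,y)\in(-2,2)\times(-4\eps,4\eps)$.
Its creases that are not parallel to the $y$-axis form finitely many segments $e$.
Let $e$ have slope $c_e$ and extent $l_e$ in the direction of $t_j$, and let $\partial_yf$ jump
from $\beta_e^-$ to $\beta_e^+$ across $e$.
The graph of $g_s$ consists of segments with $\beta_e^-<s<\beta_e^+$, so
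\begin{equation}\label{eq:energy}
\int_{-1/2}^{1/2}\int_{-2}^2|\partial_jg_s|^2\,dt_j\,ds
\le\sum_e(\beta_e^+-\beta_e^-)c_e^2l_e.
\end{equation}
The segment $e$ has extent $|c_e|l_e$ in the direction of $y$, and $\partial_jf$ jumps by
$(\beta_e^+-\beta_e^-)|c_e|$ across it.
Therefore the right-hand side of \eqref{eq:energy} is at most the integral over $|y|<4\eps$ of
the total increase of $\partial_jf$ along $t_j\in(-2,2)$.
For fixed $y$, the convex function $f$ is $\eps$-close to a constant on $[-3,3]$, so
$|\partial_jf|\le2\eps$ on $(-2,2)$.
Thus the right-hand side of \eqref{eq:energy} is at most $32\eps^2$.

Integrating over the remaining coordinates and summing over $j$, we find $s$ with
$\int_I\|\nabla g_s\|^2\lesssim\eps^2$.
We apply Lemma \ref{lem:truncation} to $g_s$, cut the resulting function off at $\pm4\eps$ to
obtain $\phi$, and set $\Xi:=\{\phi\ne g_s\}$.
\end{proof}

A mesh that works for all convex functions must contain about $\eps^{-m}$ such creases.
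We show that they cut most of the domain into very small pieces.
The second moment estimate in the proof follows the idea of C\'ordoba's argument for
overlapping rectangles \cite{Cordoba}.

\begin{theorem}\label{thm:cells}
There is $\eps_0=\eps_0(m)>0$ such that for every $\eps\in(0,\eps_0]$ there exists a finite set
$V_\eps\subset\R^{m+1}$ of vectors of norm at most $3$ with the following property.
If $\mc{T}$ is a mesh and each function $x\mapsto|w^T(x,1)|$, $w\in V_\eps$, is uniformly
$\eps$-close on $\Omega$ to an element of $\Conv(\mc{T})$, then the cells of diameter at most
$C\eps^m$ cover at least half of the volume of $Q$.
\end{theorem}

\begin{proof}
For $m=1$ we use the functions $|y-b|$ with $b\in\eps\Z\cap[-2,2]$.
An approximant cannot be affine on $[b-3\eps,b+3\eps]$, so all cells meeting $Q$ have length at
most $8\eps$.

Let $m\ge2$.
We put $\rho:=H\eps$ with a constant $H\ge16$ to be fixed in Step 2, and define
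\[\mc{A}:=\{a\in\rho\Z^{m-1}:\|a\|_1\le\tfrac14\},\quad
\mc{B}:=\rho\Z\cap[-2,2],\quad
\eta:=\frac{4m\rho}{\#\mc{A}}\asymp\rho^m.\]
The number $\eps_0$ is chosen after $H$, so we may assume that $\rho$ is small and, in
particular, that $\eta\le\rho/4$.
The set $V_\eps$ represents the functions $|y-a^Tt-b|$ with $(a,b)\in\mc{A}\times\mc{B}$, for
each of the $m$ choices of the coordinate that plays the role of $y$.

Fix such a choice, and let $f_{ab}\in\Conv(\mc{T})$ be the approximants.
Lemma \ref{lem:crease}, applied to $f_{ab}(t,y+a^Tt+b)$ with $\lambda=\rho/4$, provides
$s_{ab}$, $\phi_{ab}$ and $\Xi_{ab}$ with $|\phi_{ab}|\le\rho/4$ and
$|\Xi_{ab}|\lesssim H^{-2}$.
Let
\[G_{ab}(t):=a^Tt+b+\phi_{ab}(t),\qquad
S_{ab}:=\{(t,y)\in Q:-\eta<y-G_{ab}(t)<0\}.\]
The function $G_{ab}$ is $\frac12$-Lipschitz, and on $S_{ab}$ we have
\begin{equation}\label{eq:near}
|y-a^Tt-b|<\rho/2.
\end{equation}

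\emph{Step 1: The sets $S_{ab}$ cover most of $Q$.}
Let $\nu$ be the sum of their indicator functions.
For fixed $a$ and $t\in[-1,1]^{m-1}$, at least $2/\rho-2$ values of $b$ satisfy
$|a^Tt+b|\le1-\rho/2$.
For these values the fiber of $S_{ab}$ over $t$ has length $\eta$, so
\begin{equation}\label{eq:first}
\int_Q\nu\ge4m(1-\rho)|Q|.
\end{equation}
By \eqref{eq:near}, the sets with the same $a$ are disjoint.
Let $a\ne a'$, and choose $j$ with $\theta:=|a_j-a_j'|=\|a-a'\|_\infty\ge\rho$.
Fix all coordinates except $(t_j,y)$.
The function $G_{ab}-G_{a'b'}$ is monotone in $t_j$ with slope at least $\theta-\rho/2$ in
modulus, and the fiber of $S_{ab}\cap S_{a'b'}$ over $t$ has length at most
$(\eta-|G_{ab}(t)-G_{a'b'}(t)|)_+$.
Hence the planar section of this intersection has area at most $\eta^2/(\theta-\rho/2)$.

If the section is nonempty, then by \eqref{eq:near} the point $(b,b')\in\rho\Z^2$ lies within
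distance $\rho$ of the image of $[-1,1]^2$ under $(t_j,y)\mapsto(y-a^Tt,\,y-a'^Tt)$.
This image is a parallelogram of area $4\theta$ and bounded perimeter, so there are at most
$(4\theta+C\rho)/\rho^2$ such pairs.
Integration over the other coordinates gives
\[\sum_{b,b'}|S_{ab}\cap S_{a'b'}|\le|Q|\,\frac{\eta^2}{\rho^2}\Big(1+C\frac\rho\theta\Big).\]
Only a fraction $O(\sqrt\rho)$ of the pairs $(a,a')$ has $\theta\le\sqrt\rho$.
Consequently
\[\int_Q\nu^2\le\int_Q\nu+(4m)^2(1+C\sqrt\rho)|Q|.\]
The Cauchy--Schwarz inequality and \eqref{eq:first} now yield
\[\frac{|Q|}{|\{\nu>0\}|}\le\frac{|Q|\int\nu^2}{(\int\nu)^2}
\le\frac1{4m(1-\rho)}+\frac{1+C\sqrt\rho}{(1-\rho)^2}.\]
The right-hand side tends to $1+\frac1{4m}$ as $\rho\to0$, so for small $\rho$ the sets
$S_{ab}$ miss at most a fraction $\frac1{4m}$ of $Q$.
Let $Q'$ be the set of points that are covered for all $m$ choices of the coordinate $y$.
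Then $|Q\setminus Q'|\le|Q|/4$.

\emph{Step 2: The exceptional set is small.}
Let $\Sigma$ be the union of the sets
\[\{(t,y):t\in\Xi_{ab},\ |y-G_{ab}(t)|\le3\eta\}\]
over all $(a,b)$ and all choices of the coordinate $y$.
Then $|\Sigma|\lesssim\#\mc{A}\,\#\mc{B}\,\eta H^{-2}\lesssim H^{-2}$ with constants
independent of $H$.
We fix $H$ such that $|\Sigma|\le|Q|/16$.

\emph{Step 3: Long cells cover little of $Q'$.}
Let $D:=16m4^m$, and call a cell $T$ long if its diameter in the maximum norm is at least
$D\eta$.
Then there are $p,p+e\in T$ and an index $i$ with $e_i=\|e\|_\infty\ge D\eta$.
Put $\tau:=2\eta/e_i\le2/D$, $z:=\tau e$ and $T':=\tau p+(1-\tau)\interior T$.
Both $T'$ and $T'+z$ lie in $\interior T$, and $|T\setminus T'|\le(2m/D)|T|$.

Let $x\in T'\cap Q'$, and let the $i$-th coordinate play the role of $y$.
Then $x\in S_{ab}$ for some $(a,b)$.
Since $z_i=\|z\|_\infty=2\eta$, the quantity $y-G_{ab}(t)$ increases by an amount in
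$[\eta,3\eta]$ from $x$ to $x+z$.
It therefore passes from $(-\eta,0)$ to $(0,3\eta)$.
If neither $x$ nor $x+z$ belonged to $\Sigma$, we would have
$\partial_yf_{ab}(x)<s_{ab}<\partial_yf_{ab}(x+z)$, although $f_{ab}$ is affine on $T$.
Thus one of the two points lies in $T\cap\Sigma$, and
\[|T\cap Q'|\le(2m/D)|T|+2|T\cap\Sigma|.\]
Summing over the long cells, we see that they cover a part of $Q$ of volume at most
\[|Q\setminus Q'|+(2m/D)|\Omega|+2|\Sigma|\le|Q|/2.\]
All other cells have diameter $O(\eta)=O(\eps^m)$.
\end{proof}

\section{The optimal rate}
\label{sec:rate}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $d\ge2$, $k\in\{0,\ldots,d-1\}$ and $N\ge1$.
\begin{itemize}
\item[a)] Every Minkowski convex collection $\mc{P}$ of polytopes in $\R^d$, each with at most
$N$ faces of dimension $k$, satisfies $\err(\mc{P})\ge cN^{-1/(d-1)^2}$.
\item[b)] There is a Minkowski convex collection $\mc{P}$ of polytopes in $\R^d$, each with at
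most $N$ nonempty faces in total, such that $\err(\mc{P})\le CN^{-1/(d-1)^2}$.
\end{itemize}
\end{theorem}

\begin{proof}
a) Let $m:=d-1$.
It suffices to show that $N\gtrsim\eps^{-m^2}$ whenever $\eps$ is sufficiently small and
$3\sqrt{16m+1}\,\err(\mc{P})<\eps$.
For each $w\in V_\eps$ we approximate the segment $[-w/3,w/3]$ by some $P_w\in\mc{P}$ such that
\[\big|3\sigma(P_w,(x,1))-|w^T(x,1)|\big|\le\eps\quad\text{for all}\ x\in\Omega.\]
The Minkowski average $Z$ of these finitely many polytopes belongs to $\mc{P}$.
For each vertex $p$ of $Z$ consider the set $\{x\in\Omega:(x,1)\in\mc{N}_Z(p)\}$.
Those with nonempty interior form a mesh $\mc{T}$.
A sum of convex functions is affine on a convex set only if every summand is, so all functions
$3\sigma(P_w,(\cdot,1))$ belong to $\Conv(\mc{T})$.
By Theorem \ref{thm:cells}, cells of diameter at most $C\eps^m$ cover half of $Q$.

Such a cell $T$ that meets $Q$ does not meet $\partial\Omega$.
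It is thus the whole section of a normal cone of $Z$ with the hyperplane $\R^m\times\{1\}$.
As it is bounded and $m$-dimensional, that normal cone is the cone over $T\times\{1\}$.
Every $(m-k)$-dimensional face of $T$ is therefore the section of the normal cone of a
$k$-dimensional face of $Z$.
There are at most $N$ such sections, and we select one point in each.
The balls of radius $C\eps^m$ around these points cover half of $Q$, whence
$N\eps^{m^2}\gtrsim1$.

\medskip

b) By Theorem \ref{thm:directions} and Lemma \ref{lem:faces}, the space $\mc{P}_{W_\eps}$ has
error at most $2\eps$, and its elements have at most $C_2\eps^{-(d-1)^2}$ faces.
For $N\ge C_2$ we take $\eps=(C_2/N)^{1/(d-1)^2}$.
For smaller $N$, the collection $\{\{0\}\}$ suffices.
\end{proof}

Together with Lemma \ref{lem:faces}, part a) shows that
$\err(\mc{P}_W)\gtrsim(\#W)^{-1/(d-1)}$ for every $W$.
Hence the number of directions in Theorem \ref{thm:directions} has the optimal order as well.

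\medskip

The corresponding statement for finite elements concerns the quantity
\[\err(\mc{T}):=\sup_f\inf_{g\in\Conv(\mc{T})}\|f-g\|_{L^\infty(\Omega)},\]
where $f$ runs through the convex functions on $\Omega$ that are $1$-Lipschitz in the
Euclidean norm.

\begin{theorem}
Let $m\ge1$.
Every mesh with at most $N$ cells satisfies $\err(\mc{T})\ge cN^{-1/m^2}$.
For every $N\ge m!$ there is a triangulation of $\Omega$ with at most $N$ simplices and
$\err(\mc{T})\le CN^{-1/m^2}$.
\end{theorem}

\begin{proof}
The test functions in Theorem \ref{thm:cells} are $3$-Lipschitz.
If $3\err(\mc{T})<\eps\le\eps_0$, then that theorem gives $N\gtrsim\eps^{-m^2}$, which proves
the first claim.

For the second claim let $d:=m+1$, and cut $\Omega$ along the hyperplanes
$\{x:(x,1)\perp w\}$ with $w\in W_\eps$.
Together with the facets of $\Omega$, this involves $n\lesssim\eps^{-m}$ hyperplanes.
Let $\mc{T}$ be the barycentric subdivision of the resulting complex.
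Its simplices correspond to complete flags of faces.
Such a flag is determined by an ordered $m$-tuple of hyperplanes and $m$ signs, so $\mc{T}$ has
at most $(2n)^m\lesssim\eps^{-m^2}$ simplices.

A convex $1$-Lipschitz function with $f(0)=0$ has the form $f=\sigma(K,(\cdot,1))$ on $\Omega$,
where $K$ is the closed convex hull of the coefficient vectors of its affine supports at
interior points, and $\|K\|\lesssim1$.
With $P$ from Theorem \ref{thm:directions}, the function $\sigma(P,(\cdot,1))$ belongs to
$\Conv(\mc{T})$ and is $C\eps$-close to $f$.
For large $N$ we choose $\eps\asymp N^{-1/m^2}$, and for the remaining $N$ we use the standard
triangulation with $m!$ simplices.
\end{proof}

\section{Results on projectors}
\label{sec:projectors}

Since the spaces $\mc{P}_{W_\eps}$ are closed under addition, one may hope to select the
approximating polytope additively.
In the plane, circumscribed polygons with prescribed normals achieve this.
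In higher dimensions it is impossible, even without continuity and without a bound on the
number of vertices.
As in \cite{Chone}, we test the Hessian measure of a piecewise linear function.
The averaging over directions is inspired by the fact that a quantum state cannot be reproduced
accurately by measuring it and preparing a new one \cite{Massar}.

\begin{theorem}\label{thm:projector}
Let $d\ge3$.
Every map $\Pi$ from $\mc{K}^d$ to the polytopes in $\R^d$ with $\Pi(K+L)=\Pi(K)+\Pi(L)$ for
all $K,L\in\mc{K}^d$ satisfies
\[\sup_{\|K\|\le1}\dist_H(\Pi(K),K)\ge c.\]
\end{theorem}

\begin{proof}
Fix $\tau\in(0,\frac12]$.
For $v\in S^{d-1}$ let $K_v\subset B$ be the ellipsoid with support function
$h_v(x):=(\tau^2\|x\|^2+(1-\tau^2)(v^Tx)^2)^{1/2}$.
It is $\tau$-close to the segment $[-v,v]$.
For orthonormal vectors $x,\xi$ with $|v^Tx|\le\tau$ we compute
\[\partial_\xi^2h_v(x)
=\frac{\tau^2\big(\tau^2+(1-\tau^2)((v^Tx)^2+(v^T\xi)^2)\big)}{h_v(x)^3}
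\ge\frac{(v^T\xi)^2}{3\tau}.\]
Let $u\in S^{d-1}$ and $|s|\le\frac12$.
The sphere $\{v\in S^{d-1}:v^Tx=s\}$ has dimension $d-2\ge1$, so the function
$(1-(u^Tv)^2)(v^T\xi)^2$ is positive almost everywhere on it.
By compactness, its mean is bounded below by a positive constant, uniformly in $x,\xi,u,s$.
Integrating over $|s|\le\tau$, we obtain
\[\int_{S^{d-1}}(1-(u^Tv)^2)\,\partial_\xi^2h_v(x)\,dv\ge2c_3\]
for the uniform probability measure, with $c_3$ independent of $\tau$.
For fixed $\tau$ the integrand is uniformly continuous in all variables.
Hence there are finitely many unit vectors $v$ and weights $\alpha_v\ge0$ with sum one such that
the corresponding Riemann sum is at least $c_3$ for all $x,\xi,u$.
The positively homogeneous function $\sum_v\alpha_v(1-(u^Tv)^2)h_v-c_3\|\cdot\|$ then has a
positive semidefinite Hessian away from the origin, so it is a support function.
This means that for every $u\in S^{d-1}$ there is $L_u\in\mc{K}^d$ with
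\begin{equation}\label{eq:summand}
\sum_v\alpha_v(1-(u^Tv)^2)K_v=c_3B+L_u.
\end{equation}

Let $Z:=\Pi(B)+\sum_v\Pi(K_v)$.
For an edge $e$ of $Z$ let $u_e$ be a unit direction of $e$, let $N_e$ be its normal cone, and
fix $a_e$ in the relative interior of $N_e$.
For a polytope $P$ let $l_e(P)$ be the width in direction $u_e$ of the face of $P$ exposed by
$a_e$.
The functional $l_e\circ\Pi$ is additive and nonnegative.
It is also positively homogeneous, because a nonnegative additive function on $\R_+$ is linear.
Thus \eqref{eq:summand} with $u=u_e$ gives
\begin{equation}\label{eq:lengths}
\sum_v\alpha_v(1-(u_e^Tv)^2)\,l_e(\Pi(K_v))\ge c_3\,l_e(\Pi(B)).
\end{equation}

Fix a nonnegative $\psi\in C_c^\infty(\R^d)\setminus\{0\}$, and define
\[\Theta(K):=\int\sigma(K,x)\Delta\psi(x)\,dx,\qquad
\Theta_v(K):=\int\sigma(K,x)(\Delta-\partial_v^2)\psi(x)\,dx.\]
These functionals are $C$-Lipschitz with respect to $\dist_H$, and we have $\Theta(B)>0$ and
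$\Theta_v([-v,v])=0$.
If $P$ is a summand of $Z$, then the gradient of $\sigma(P,\cdot)$ is constant on the interior
of each maximal normal cone of $Z$ and jumps by $l_e(P)u_e$ when $N_e$ is crossed in direction
$u_e$.
With the surface integrals $\omega_e:=\int_{N_e}\psi\ge0$, integration by parts yields
\[\Theta(P)=\sum_e\omega_el_e(P),\qquad
\Theta_v(P)=\sum_e\omega_e(1-(u_e^Tv)^2)l_e(P).\]
Let $\eps$ be the supremum in the statement.
We multiply \eqref{eq:lengths} by $\omega_e$ and sum over $e$ to find
\[C(\eps+\tau)\ge\sum_v\alpha_v\Theta_v(\Pi(K_v))\ge c_3\Theta(\Pi(B))
\ge c_3(\Theta(B)-C\eps).\]
The claim follows as $\tau\to0$.
\end{proof}

\section{Convex optimization in $\mc{K}^d$}
\label{sec:optimization}

A Galerkin method needs a convex space, but no additive projector.
Let $\Phi,\Psi_1,\ldots,\Psi_l:\mc{K}^d\to\R$ be convex with respect to Minkowski combinations
and Lipschitz on bounded collections.
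Assume that $\mc{M}:=\{K\in\mc{K}^d:\Psi_i(K)\le0\ \text{for all}\ i\}$ is bounded and contains
a body $K_0$ for which all inequalities are strict.
In this setting the discrete problems are convex, and the constraints need not be relaxed.

\begin{corollary}
Minimizing $\Phi(\co\{\bm{x}\})$ over all $\bm{x}\in\mc{C}_{W_\eps}$ with
$\co\{\bm{x}\}\in\mc{M}$ is a convex program in $O(\eps^{-(d-1)^2})$ variables.
Its optimal value $\Phi_\eps$ satisfies
\[0\le\Phi_\eps-\inf_{K\in\mc{M}}\Phi(K)=O(\eps)\quad\text{as}\ \eps\to0,\]
where the implied constant depends on the problem.
\end{corollary}

\begin{proof}
Convexity follows from Proposition \ref{prop:cone}, and the number of variables from
Lemma \ref{lem:faces} and Theorem \ref{thm:directions}.
For $K\in\mc{M}$ and $\lambda\in[0,1]$, the body $K_\lambda:=(1-\lambda)K+\lambda K_0$ satisfies
$\Psi_i(K_\lambda)\le\lambda\Psi_i(K_0)$.
Theorem \ref{thm:directions} provides $P\in\mc{P}_{W_\eps}$ with
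$\dist_H(P,K_\lambda)=O(\eps)$, uniformly in $K$ and $\lambda$.
If $\lambda$ is a sufficiently large fixed multiple of $\eps$, then $P\in\mc{M}$ and
$\Phi(P)\le\Phi(K)+O(\eps)$.
\end{proof}

\end{document}
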